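\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Rp}{\mathbb R_+}

\title{\bf A Short Well-Posedness Proof For Marked Hawkes Processes
With Linearly Bounded Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence, pathwise uniqueness and non-explosion
theorem of Clark, Kresin and Jones-Todd for mark path dependent Hawkes
processes. The theorem concerns a countable mark space and an empty initial
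history, and assumes a bounded baseline and a weighted Lipschitz contraction
condition. We keep only the first $n$ events of the $n$th Picard iterate. One
deterministic equivalence shows that the iterates increase and that their limit
is the only possible solution. One bound on the mean rate then shows that the
limit is locally finite and solves the equation. No coupling estimate, stopping
time argument or dominating process is needed. The same proof works whenever
the weighted total intensity obeys a linear growth bound with locally
integrable baseline and kernel.
\end{abstract}

\section{Introduction}

Self-exciting point processes \citep{hawkes1971} describe bursts of activity in
seismology, neuroscience and finance. \citet{clark2025} use them to model
growing networks, with a mark recording the nodes and edges added at each
event. The influence of an old event may then change with the graph, so the
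branching construction of \citet{hawkes1974} is unavailable in general. The
model is instead defined by an implicit equation, in which a Poisson random
measure is thinned at a rate that depends on the points already retained. Their
main theorem (Theorem~4.5) states that, for a bounded baseline and a
contractive intensity, this equation has exactly one solution and its event
counts have finite mean.

One approach to such equations is Picard iteration
\citep{bremaud1996,massoulie1998,delattre2016}, and this is the route taken by
\citet{clark2025}. A Picard step can delete events as well as create them, so
convergence requires an estimate. Their proof checks integrability of the
iterates, proves a coupling inequality, derives a contraction and applies the
Borel--Cantelli lemma. A renewal inequality then bounds the mean, and a second
contraction gives uniqueness.

Another approach builds the process one event at a time, in the tradition of
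\citet{jacod1975} and \citet{ogata1981}. \citet{morariu2018} show in this way
that a Lipschitz condition can be dispensed with, and exclude explosion by
comparison with a dominating process. For linear Hawkes processes,
\citet[Lemmas~1--2]{bacry2013} exclude it by stopping at the $n$th event and
taking expectations. Recently, \citet[Proposition~2.3]{baeumer2026} used a
jump-by-jump construction, with uniqueness by induction over Poisson atoms, for
rectified Hawkes processes with finitely many types and exponential kernels.

Nearest to the present argument is Proposition~2.1 of \citet{costa2018}, on
unmarked Hawkes processes with inhibition. Its proof has two probabilistic
stages. The first shows that each event has a well-defined successor, using the
conditional law of the Poisson measure after a stopping time. The second
excludes explosion through an inequality for the mean of the stopped process.

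We write the event-by-event construction as a truncated Picard iteration which
is defined whether or not a successor exists. This removes the first stage. The
second becomes the observation that thinning preserves a bound on the mean
rate, and that deleting events does too. The only estimate in the proof is
$a+\|h\|_1C=C$, where $a$ bounds the baseline and $h$ is the influence kernel.
The ingredients have precedents: our iterates are the partial paths of the
classical construction, and inductive mean bounds for untruncated Picard
iterates appear in \citet{bremaud1996} and \citet{clark2025}. The contribution
is to combine them so that the other steps of both approaches become
unnecessary.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the
theorem, the construction and the two lemmas behind it.
Section~\ref{sec:growth} records what the argument gives under linear growth
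alone, and Section~\ref{sec:discussion} discusses its scope. The proofs are in
Appendix~\ref{app:proofs}. Beyond basic measure theory, they use only the
compensation formula for a Poisson random measure.

\section{Marked Point Process Setup}\label{sec:setup}

\subsection{Histories and intensities}

Let $\M$ be a countable mark space with counting measure $\nu$, and fix a
weight $w:\M\to[1,\infty)$. A \emph{history} is an integer-valued measure
$\eta$ on $\Rp\times\M$ that is \emph{locally finite}, meaning that
$\eta([0,T]\times\M)<\infty$ for all $T$. Its restriction to $[0,t)\times\M$ is
$\eta_t$, and $\mathbf 0$ is the empty history. We call a countable sum of unit
atoms \emph{simple} if no two of them have the same time coordinate.

The model is specified by a nonnegative functional $\lambda(t,m\mid\eta_t)$. It
is predictable in the usual sense: it is jointly measurable in time, mark and
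strict past, where histories carry the $\sigma$-field generated by the maps
$\eta\mapsto\eta(B)$.

\subsection{The thinning map}

Let $\Pi$ be a Poisson random measure on $\Rp\times\Rp\times\M$ with intensity
$dt\,dz\,\nu(dm)$, and let $(\mathcal F_t)$ be its completed natural
filtration. A random measure $X$ is \emph{adapted} if $X(B)$ is
$\mathcal F_t$-measurable for every $t$ and every Borel
$B\subseteq[0,t]\times\M$. On $[0,k]^2\times F$, with $F$ finite, $\Pi$ has
finitely many atoms and their times are independent and uniform. Such sets
exhaust the space along an increasing sequence. After discarding a null set, we
may therefore assume that all atoms of $\Pi$ have distinct times.

For a history $\eta$, define
\begin{equation}\label{eq:theta}
(\Theta\eta)(dt,dm):=\int_{\Rp}\mathbf 1\{z\le\lambda(t,m\mid\eta_t)\}\,
\Pi(dt,dz,dm).
\end{equation}
The measure $\Theta\eta$ is always simple, but it need not be locally finite.
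The \emph{thinning equation} is $N=\Theta N$. Its unknown is a random history,
since $\lambda$ is defined only on histories.

\section{Well-posedness by truncated iteration}\label{sec:main}

\subsection{Assumptions and main theorem}

The following are Assumptions~4.2 and~4.3 of \citet{clark2025}.

\begin{assumption}[Baseline bound]\label{ass:base}
$a:=\sup_{t\ge0}\sum_{m\in\M}w(m)\,\lambda(t,m\mid\mathbf 0)<\infty$.
\end{assumption}

\begin{assumption}[Weighted Lipschitz condition]\label{ass:lip}
For some measurable $h:\Rp\to\Rp$ with $\|h\|_1<1$, every $t\ge0$ and every
pair of histories $\eta,\eta'$,
\[
\sum_{m\in\M}w(m)\,\bigl|\lambda(t,m\mid\eta_t)-\lambda(t,m\mid\eta'_t)\bigr|
\le\int_{[0,t)\times\M}h(t-s)\,w(m)\,|\eta-\eta'|(ds,dm).
\]
\end{assumption}

\begin{theorem}[Well-posedness]\label{thm:main}
Let Assumptions~\ref{ass:base}--\ref{ass:lip} hold, and put
$C:=a/(1-\|h\|_1)$. There is a simple adapted random history $N$ with
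$N=\Theta N$ almost surely. Any random history satisfying this equation almost
surely, for the same $\Pi$, equals $N$ almost surely. For all $t,T\ge0$,
\begin{equation}\label{eq:bounds}
\E\sum_{m\in\M}w(m)\,\lambda(t,m\mid N_t)\le C,
\qquad
\E\,N([0,T]\times\M)\le CT.
\end{equation}
\end{theorem}

This is Theorem~4.5 of \citet{clark2025}, together with the intensity bound
that they obtain in its proof and use in their Corollary~4.7. We use the
assumptions only through the case $\eta'=\mathbf 0$, which gives
\begin{equation}\label{eq:growth}
\sum_{m\in\M}w(m)\,\lambda(t,m\mid\eta_t)
\le a+\int_{[0,t)\times\M}h(t-s)\,w(m)\,\eta(ds,dm).
\end{equation}

\subsection{The construction}

\begin{definition}[Truncation]\label{def:trunc}
For a simple measure $\xi$ and $n\ge0$, let $K_n\xi$ consist of the atoms of
$\xi$ that have fewer than $n$ predecessors in time:
\[
(K_n\xi)(dt,dm):=\mathbf 1\{\xi([0,t)\times\M)<n\}\,\xi(dt,dm).
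\]
\end{definition}

The definition does not require $\xi$ to have a first atom. In all cases
$K_n\xi$ is an initial segment of $\xi$ with at most $n$ atoms, and
$K_nK_k=K_n$ for $n\le k$. If $\xi$ is locally finite, then $K_n\xi$ consists
of its first $n$ atoms (all of them, if there are fewer) and
$K_n\xi\uparrow\xi$. The recursion
\begin{equation}\label{eq:iteration}
N^{(0)}:=\mathbf 0,\qquad N^{(n+1)}:=K_{n+1}\Theta N^{(n)}
\end{equation}
therefore defines finite simple histories for every realization of $\Pi$.

The first lemma is deterministic and needs neither assumption. It says that to
check the first $n+1$ events of a candidate solution, it is enough to supply
the intensity with the first $n$.

\begin{lemma}[Causality]\label{lem:causal}
For every simple history $\eta$ and every $n\ge0$,
\[
K_{n+1}\eta=K_{n+1}\Theta\eta
\quad\Longleftrightarrow\quad
K_{n+1}\eta=K_{n+1}\Theta K_n\eta .
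\]
\end{lemma}

The second lemma is the probabilistic input. We say that a random measure $X$
has \emph{rate at most $C$} if its weighted mean measure
\[
\mu_X(A):=\E\int_{A\times\M}w(m)\,X(dt,dm),\qquad A\subseteq\Rp\text{ Borel},
\]
satisfies $\mu_X(dt)\le C\,dt$. This property passes to smaller measures and,
by monotone convergence, to increasing limits. As $w\ge1$, it implies
$\E\,X([0,T]\times\M)\le CT$, so $X$ is almost surely locally finite.

\begin{lemma}[Thinning preserves the rate bound]\label{lem:rate}
Suppose \eqref{eq:growth} holds with $\|h\|_1<1$, and let $C=a/(1-\|h\|_1)$.
If an adapted random history $X$ has rate at most $C$, then so does $\Theta X$.
\end{lemma}

By Lemma~\ref{lem:causal}, each iterate extends the previous one, and the
truncations of any solution obey \eqref{eq:iteration}. By Lemma~\ref{lem:rate},
the limit $N$ and its image $\Theta N$ are locally finite. They have the same
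truncations, so they coincide. Appendix~\ref{app:proofs} gives the details.

\section{Linear growth and network models}\label{sec:growth}

The constant $C$ in the proof can be replaced by a function of time. This
removes the restriction on the size of the kernel. We write
$(h*f)(t)=\int_0^th(t-s)f(s)\,ds$.

\begin{corollary}[Well-posedness under linear growth]\label{cor:growth}
In place of Assumptions~\ref{ass:base}--\ref{ass:lip}, suppose there are
locally integrable $b,h:\Rp\to\Rp$ such that \eqref{eq:growth} holds for all
$t$ and $\eta$ with $a$ replaced by $b(t)$. Then
$c:=b+h*b+h*(h*b)+\cdots$ is locally integrable, and the conclusions of
Theorem~\ref{thm:main} hold with $c(t)$ and $\int_0^Tc(s)\,ds$ as the two upper
bounds in \eqref{eq:bounds}.
\end{corollary}

The weaker hypothesis matters for networks, where a mark is a nonempty set of
new nodes and edges and so cannot occur twice.

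\begin{remark}[Non-repeatable marks]\label{rem:repeat}
Suppose $\lambda(t,m\mid\eta_t)=0$ whenever $m$ already occurs in $\eta_t$, as
under the admissibility convention of \citet[Remark~4.4]{clark2025}. Taking
$\eta=\delta_{(0,m)}$ and $\eta'=\mathbf 0$ in Assumption~\ref{ass:lip} gives
$\lambda(t,m\mid\mathbf 0)\le h(t)$ for all $t>0$. Since $h$ is integrable,
that assumption then excludes every nonzero baseline that is constant in time.
Corollary~\ref{cor:growth} allows such baselines.
\end{remark}

\begin{example}[Feedback from topology to timing]
Let $\lambda(t,m\mid\eta_t)=\lambda_g(t\mid\eta_t)\,q(m\mid t,\eta_t)$, where
$q$ is any predictable probability mass function on the admissible updates and
\[
\lambda_g(t\mid\eta_t)=\lambda_0+\int_{[0,t)\times\M}
\phi(t-s)\,\psi(m,\eta_t)\,\eta(ds,dm).
\]
Here $\lambda_0\ge0$, the kernel $\phi\ge0$ is locally integrable, and $\psi$
is measurable with values in $[0,1]$. For instance, $\psi$ may indicate whether
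an edge of the old update $m$ now lies in a triangle.
Corollary~\ref{cor:growth} applies with $w\equiv1$, $b\equiv\lambda_0$ and
$h=\phi$.
\end{example}

\section{Discussion}\label{sec:discussion}

Truncation makes the Picard sequence increasing even when the intensity is not
monotone in the history. There is then no distance between iterates to
estimate, which is why the Lipschitz condition drops out. An event-by-event
construction can fail in two ways: its events may accumulate, or there may be
no earliest candidate for the next event. These are failures of local
finiteness for $N$ and for $\Theta N$ respectively, and Lemma~\ref{lem:rate}
excludes both.

The argument relies on starting from an empty history. It does not address
stationary solutions on the whole line or convergence to equilibrium, for which
contraction methods such as those of \citet{bremaud1996} remain useful.

\appendix

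\section{Proof of well-posedness}\label{app:proofs}

\subsection{Compensation and measurability}\label{app:meas}

For nonnegative predictable $f(t,z,m)$, the integral of $f$ against $\Pi$ up to
time $t$ is $\mathcal F_t$-measurable, and the compensation formula
\begin{equation}\label{eq:comp}
\E\int f\,d\Pi=\E\int f\,dt\,dz\,\nu(dm)
\end{equation}
holds in $[0,\infty]$ \citep[Section~II.1]{jacod2003}.

Let $X$ be an adapted random history. Each process $t\mapsto X_t(B)$ is adapted
and left-continuous, so $\lambda(t,m\mid X_t)$ is predictable and $\Theta X$ is
adapted. The $[0,\infty]$-valued process $(\Theta X)([0,t)\times\M)$ is
predictable for the same reason. Hence $K_n\Theta X$ is obtained by integrating
a predictable indicator against $\Pi$, and it too is adapted. In particular,
all the iterates \eqref{eq:iteration} are adapted.

\subsection{The two lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:causal}]
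If $\eta$ has at most $n$ atoms, then $K_n\eta=\eta$ and there is nothing to
prove. Otherwise let $t$ be the time of its $(n+1)$th atom. A simple measure
$\xi$ satisfies $K_{n+1}\eta=K_{n+1}\xi$ exactly when it agrees with $\eta$ on
$[0,t]\times\M$. Since $\eta$ and $K_n\eta$ agree on $[0,t)\times\M$,
\eqref{eq:theta} shows that $\Theta\eta$ and $\Theta K_n\eta$ agree on
$[0,t]\times\M$. So one of them agrees with $\eta$ there if and only if the
other does.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Taking expectations in \eqref{eq:growth} gives, for every $t\ge0$,
\begin{equation}\label{eq:key}
\E\sum_{m\in\M}w(m)\,\lambda(t,m\mid X_t)
\le a+\int_{[0,t)}h(t-s)\,\mu_X(ds)\le a+\|h\|_1C=C.
\end{equation}
By \eqref{eq:comp} with
$f=\mathbf 1_A(t)\,w(m)\,\mathbf 1\{z\le\lambda(t,m\mid X_t)\}$, the left-hand
side is a density of $\mu_{\Theta X}$.
\end{proof}

\subsection{The main theorem}

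\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The iterates are nested.} We show by induction that
$N^{(n)}=K_nN^{(n+1)}$. For $n=0$ both sides vanish. If the identity holds for
$n$, then \eqref{eq:iteration} says that $\eta=N^{(n+1)}$ satisfies the
right-hand equation of Lemma~\ref{lem:causal}. The left-hand equation then
gives
\[
N^{(n+1)}=K_{n+1}\Theta N^{(n+1)}=K_{n+1}N^{(n+2)}.
\]
Thus the iterates increase to a simple adapted measure $N$, and $K_nN=N^{(n)}$
for every $n$.

\emph{Non-explosion.} Since $N^{(0)}=\mathbf 0$ and
$N^{(n+1)}\le\Theta N^{(n)}$, Lemma~\ref{lem:rate} shows inductively that every
iterate has rate at most $C$. The same is then true of $N$, which is therefore
almost surely a history. Set $N=\mathbf 0$ on the exceptional null set. The
rate bound and \eqref{eq:key} with $X=N$ give \eqref{eq:bounds}.

\emph{Existence.} Almost surely, \eqref{eq:iteration} reads
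$K_{n+1}N=K_{n+1}\Theta K_nN$ for all $n$. Hence $K_{n+1}N=K_{n+1}\Theta N$ by
Lemma~\ref{lem:causal}. By Lemma~\ref{lem:rate}, $\Theta N$ is almost surely
locally finite, as is $N$. Letting $n\to\infty$ gives $N=\Theta N$.

\emph{Uniqueness.} A history $N'$ with $N'=\Theta N'$ is simple, and
Lemma~\ref{lem:causal} gives $K_{n+1}N'=K_{n+1}\Theta K_nN'$ for all $n$. Its
truncations thus obey \eqref{eq:iteration}, so $K_nN'=N^{(n)}$ for all $n$.
Therefore $N'=\lim_nN^{(n)}$, which is $N$ almost surely.
\end{proof}

\subsection{The extension in Section~\ref{sec:growth}}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Fix $T$. By dominated convergence there is $\beta>0$ with
$\int_0^Te^{-\beta u}h(u)\,du\le\frac12$. For measurable $f\ge0$, Tonelli's
theorem gives
\[
\int_0^Te^{-\beta t}(h*f)(t)\,dt\le\frac12\int_0^Te^{-\beta t}f(t)\,dt.
\]
Summing the series for $c$ yields
$\int_0^Tc\le2e^{\beta T}\int_0^Tb<\infty$. Also $c=b+h*c$ by monotone
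convergence.

Now replace the rate bound by $\mu_X(dt)\le c(t)\,dt$. This still passes to
smaller measures and increasing limits, and still implies almost sure local
finiteness. The upper bound in \eqref{eq:key} becomes $b(t)+(h*c)(t)=c(t)$, so
$\Theta$ preserves the new rate bound on adapted random histories. The proof of
Theorem~\ref{thm:main} uses no other property of the rate bound, and so applies
unchanged.
\end{proof}

\end{document}
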